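\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hg}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}

\title{One-pass spectral sparsification with the optimal leading constant in memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a single-pass, nearly linear time algorithm that maintains a $1\pm\eps$ spectral sparsifier of a weighted graph on $n$ vertices and never holds more than $(2+o(1))n/\eps^2$ edges, for every $\eps$ below a fixed inverse power of $\log n$. If in addition $\eps\ge n^{-o(1)}$, the constant $2$ is optimal, and the space complexity of the problem is $(2+o(1))\,n\eps^{-2}\log_2 n$ bits.
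\end{abstract}

\section{Introduction}

Kelner and Levin \cite{KL} proposed to sparsify a stream of edges by keeping a random sample and thinning it as effective resistances decrease. Calandriello, Lazaric and Valko \cite{CLV} proved that this yields a $1\pm\eps$ sparsifier of every prefix of the stream with $O(n\log^2 n/\eps^2)$ edges. Kyng, Pachocki, Peng and Sachdeva \cite{KPPS} lowered the memory to $O(n\log n/\eps^2)$ edges. The smallest published bound we know is $n\eps^{-2}\,\mathrm{poly}(\log\log n)$ edges, obtained with polynomial update time by Cohen-Addad, Woodruff, Xie and Zhou \cite{CWXZ}. From below, $\Omega(n\eps^{-2}\log n)$ bits are necessary \cite{CKST}.

In this note we determine the memory needed at high accuracy up to a factor $1+o(1)$. Our algorithm holds $(2+o(1))n/\eps^2$ edges at all times. This is the size of a Ramanujan graph that approximates the clique to accuracy $\eps$. It is half of the $(4+o(1))n/\eps^2$ edges that Batson, Spielman and Srivastava \cite{BSS} output with the whole graph in hand. An offline construction, however good, does not give such a memory bound by itself. Used once at the end, it needs a finer and larger sparsifier as input, and used repeatedly, it accumulates error.

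We keep the main idea of \cite{KL}, which is to sample with probabilities that never increase, and add three ingredients.
\begin{itemize}
\item The sample is reweighted at query time to cancel its degree errors.
\item The probabilities come from a fixed-point equation with one unknown per vertex. Its solution can only decrease along the stream, and it yields the constant $2$ for arbitrary degree sequences.
\item An online rule identifies the few vertices whose degree stops being useful for the reweighting.
\end{itemize}

Several ideas are borrowed. Exact degrees are used to reduce variance in \cite{ACK,CGP}. The approximation of an effective resistance by the sum of two inverse degrees is studied in \cite{LRH}. The determinant bound on online resistances is from \cite{CMP}, and a fixed random threshold per edge appears in the analysis of \cite{KPPS}. Our concentration tool is due to \cite{BBH,BH,Leh}, and our lower bound adapts the test vectors of Srivastava and Trevisan \cite{ST}.

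The result requires $\eps\le(\log n)^{-O(1)}$, with a large exponent that we have not optimized. We claim no improvement for larger $\eps$.

\section{Background}

\subsection{Notation}

Fix a constant $c\ge1$. The input is a sequence of $m\le n^c$ edges on the vertex set $[n]$, fixed in advance, with weights in $[1,n^c]$. Parallel edges are allowed and connectivity is not required. The first $i$ edges form the graph $\Gg_i$, with Laplacian $L_{\Gg_i}$. We assume that $n$ is large in terms of $c$. ``With high probability'' (w.h.p.) means with probability $1-n^{-c'}$ for any prescribed constant $c'$. Constants in $O(\cdot)$ depend only on $c$ and $c'$.

We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, $\preceq$ for the semidefinite order, and $\chi_u$ for a standard basis vector.

The algorithm cuts the edges into weighted \emph{items}. An item $e$ with ends $u,v$ has the vector $b_e=\chi_u-\chi_v$. A \emph{ground item} has a single end $u$ and $b_e=\chi_u$; it represents an edge to an extra vertex held at potential zero. For an end $u$ of $e$ we put $b_{e,u}=b_e(u)\,b_e$, which is $b_e$ oriented away from $u$.

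A \emph{short number} is a binary floating-point number with $\lceil2\log_2(1/\eps)\rceil+1$ significant bits and an exponent of absolute value $O(\log n)$. Rounding to a short number causes relative error at most $\eps^2$.

\subsection{Spectral Sparsification in One Pass}

\begin{definition}
A reweighted subgraph $\Hg$ of $\Gg$ is a $1\pm\eps$ sparsifier of $\Gg$ if $(1-\eps)L_\Gg\preceq L_\Hg\preceq(1+\eps)L_\Gg$.
\end{definition}

A streaming algorithm must produce the sparsifier from its memory when queried. Ours takes a slack $\beta\in(0,1)$ and sets
\[
\gamma=(\beta/\log n)^2,\qquad \eta=\gamma^{12},\qquad K=\lceil4/\eta\rceil,\qquad k=(1+\beta/4)/\eps^2 .
\]
Let $\omega$ be the largest power of two below $n^{-5}$. Put $\Phi_0=0$ and $\Phi_j=(1+\eta/2)^{j-S}$ for $1\le j\le S$, where $S$ is the least integer with $\Phi_1n^{2c}\le\eta\omega$.

Algorithm~\ref{alg:stream} turns the stream into \emph{slices} $s=0,1,\dots$ of items with weights $w_e$. We write
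\[
M_s=\sum_{e\text{ in slices }0,\dots,s}w_eb_eb_e^\T,\qquad \delta_{s,u}=M_s(u,u).
\]
When an item arrives, Algorithm~\ref{alg:slice} gives it a set $N(e)$ of \emph{live} ends and a number $\lambda_e>0$. Neither changes later. After slice $s$, let $E_u$ be the set of items so far with $u\in N(e)$, and let $d_u=\sum_{e\in E_u}w_e$. For $\zeta\in(0,\infty)^n$ define
\begin{equation}\label{eq:F}
\rho_e=\sum_{u\in N(e)}\zeta_u+\gamma^{-4}\lambda_e,\qquad
\theta_{e,u}=\frac{\zeta_u}{\rho_e}+\gamma,\qquad
F_{s,u}(\zeta)=\zeta_u\sum_{e\in E_u}w_e\theta_{e,u}.
\end{equation}
The algorithm maintains an approximate solution $\zeta_s$ of the system $F_{s,u}(\zeta)=1$, $u\in[n]$. The sampling probability $p_{s,e}$ is $\min\{1,kw_e\rho_e\}$, evaluated at $\zeta_s$ and rounded up to a short number.

Since $F_{s,u}$ involves discarded items, it is estimated from a small independent \emph{pilot sample} $\mathcal P$. Its probabilities and the resulting estimate are
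\[
q_{s,e}=\min\Big\{1,\ \gamma^{-5}w_e\sum_{u\in N(e)}\frac1{d_u}\Big\},\qquad
\widehat F_{s,u}(\zeta)=\zeta_u\Big(\gamma d_u+\sum_{e\in E_u\cap\mathcal P}\frac{w_e}{q_{s,e}}\frac{\zeta_u}{\rho_e}\Big).
\]

\begin{algorithm}[t]
\caption{Reading the stream.}\label{alg:stream}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:slice} on slice $0$, which has one ground item of weight $\omega$ per vertex.
\For{each arriving edge}
\State Add its weight to the weight $a_e$ of its vertex pair in a buffer.
\If{$2Kn$ buffered pairs have the same value of $\lfloor\log_2a_e\rfloor$}
\State In the graph of these pairs, repeatedly remove vertices with fewer than $K$ neighbors.
\State Take the surviving pairs out of the buffer. They form a \emph{batch}.
\For{$j=1,\dots,S$}
\State Copy the batch with weights $(\Phi_j-\Phi_{j-1})a_e$, rounded down to short numbers.
\State Run Algorithm~\ref{alg:slice} on this slice.
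\EndFor
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Processing slice $s$. In lines 1--4, $e$ ranges over the items of this slice.}\label{alg:slice}
\begin{algorithmic}[1]
\State Update the $\delta_{s,u}$. Compute $\tilde r_e\in[r_e,(1+\eta)r_e]$, where $r_e=b_e^\T M_s^{-1}b_e$ (Proposition~\ref{prop:res}).
\State Set $\kappa_e=\sum_{u\in e}1/\delta_{s,u}$ and $y_e=\tilde r_e-(1-2\eta)\kappa_e$. If $s=0$, set $y_e=0$ instead.
\State Add $\sum_{e\ni u}w_ey_e$ to a counter $J_u$, initially zero. Then set $N(e)=\{u\in e:J_u\le\sqrt\eta\}$.
\State Set $\lambda_e=3y_e+\sum_{u\in N(e)}24\sqrt\eta/\delta_{s,u}+\sum_{u\in e\setminus N(e)}3/\delta_{s,u}$, rounded up to a short number.
\State Update the $d_u$. Give each new item independent uniform labels $U_e,U'_e\in[0,1]$.
\State Add the new items to $\mathcal P$. Delete from $\mathcal P$ every item with $U'_e>q_{s,e}$.
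\State \emph{Descent:} start from $\hat\zeta_u=1/(\gamma d_u)$. While some $\widehat F_{s,u}(\hat\zeta)>1+\gamma$, divide that $\hat\zeta_u$ by $\sqrt{1+\gamma}$.
\State Set $\zeta_s=\min\{\zeta_{s-1},\hat\zeta\}$ coordinatewise, where $\zeta_{-1}=\infty$.
\State Add the new items to the main sample $\mathcal S$.
\State If $\gamma kn$ items have been added since the last sweep, \emph{sweep}: delete from $\mathcal S$ all $e$ with $U_e>p_{s,e}$.
\end{algorithmic}
\end{algorithm}

To answer a query after slice $t$, the algorithm sweeps the main sample $\mathcal S$ and computes, with $\zeta=\zeta_t$,
\begin{equation}\label{eq:output}
\phi_u=\zeta_u\Big(\sum_{e\in E_u\cap\mathcal S}\frac{w_e}{p_{t,e}}-d_u\Big),\qquad
\tilde w_e=\frac{w_e}{p_{t,e}}\Big(1-\sum_{u\in N(e)}\theta_{e,u}\phi_u\Big).
\end{equation}
It outputs the buffer together with the non-ground items of $\mathcal S$, the latter with weights $\tilde w_e$.

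\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for $\beta\in(0,1)$ and $0<\eps\le(\beta/\log n)^C$, a one-pass algorithm achieves the following with probability at least $1-n^{-c}$.
\begin{enumerate}
\item For every $i\le m$, its output after $i$ edges is a $1\pm\eps$ sparsifier of $\Gg_i$ with at most $(2+\beta)n/\eps^2$ edges.
\item At all times, including during queries, its memory consists of at most $(2+\beta)n/\eps^2$ edge records of $O(1)$ words each, and at most $n/\eps$ further words.
\item It reads the stream in $(m+n)(\log n/\beta)^C$ arithmetic operations and answers a query in $O(n/\eps^2)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:bits}
Let $n^{-o(1)}\le\eps\le(\log n)^{-2C}$ and let the weights be integers. Then $(2+o(1))\,n\eps^{-2}\log_2n$ bits of memory suffice to maintain a $1\pm\eps$ sparsifier in one pass and polynomial time, w.h.p. Conversely, every algorithm with success probability $2/3$ needs $(2-o(1))\,n\eps^{-2}\log_2n$ bits, even on unweighted graphs, and on some input it must output $(2-o(1))n/\eps^2$ edges.
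\end{theorem}

\section{Proof}

If $\eps<n^{-1/2}$ we can store all $\binom n2\le n/\eps^2$ pairs, so assume $\eps\ge n^{-1/2}$. Then $S=O(\eta^{-1}\log n)$, there are polynomially many items, and all weights and all $p_{s,e}$ lie between $n^{-O(1)}$ and $n^{O(1)}$.

\medskip\noindent\textbf{Step 1 (the slices).}
Put $\Delta_{s,u}=\delta_{s,u}-\delta_{s-1,u}$. Every slice $s\ge1$ is a simple graph, and
\begin{equation}\label{eq:slices}
w_e\le\eta\Delta_{s,u}\ \text{ for each item $e\ni u$ of slice $s$},\qquad \Delta_{s,u}\le\eta\,\delta_{s-1,u}.
\end{equation}
For the first inequality, the weights in a slice agree up to a factor $4$, and each of its vertices has at least $4/\eta$ neighbors. For the second, the first slice of a batch adds at most $\Phi_1n^{2c}\le\eta\omega$ to a degree. Each later slice adds at most $\eta$ times what the earlier slices of that batch added.

\medskip\noindent\textbf{Step 2 (independence).}
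We obtain the resistance estimates from two known algorithms.

\begin{proposition}[{\cite[Theorem 1.1]{KPPS}, \cite{SS}}]\label{prop:res}
Consider a connected graph with $O(n)$ vertices, $m'\le n^{O(1)}$ edges and polynomial weight ratio. W.h.p., a $1\pm\eta$ sparsifier can be computed in one pass with $O(n\eta^{-2}\log n)$ words and $O(m'\log^2n)$ time. From this sparsifier one can w.h.p.\ compute $1\pm O(\eta)$ approximations of any $m''$ effective resistances in $(n+m'')(\eta^{-1}\log n)^{O(1)}$ time and space.
\end{proposition}

Apply this to the stream of items, with $\eta$ divided by a constant. The number $r_e$ is an effective resistance in the graph that includes the ground vertex. By a union bound over slices, line~1 of Algorithm~\ref{alg:slice} is always correct w.h.p. From now on we condition on correct estimates, which fixes all $N(e)$ and $\lambda_e$.

The vectors $\zeta_s$ do not depend on the labels $U_e$, and they are non-increasing in $s$. Hence so are the $p_{s,e}$. A sweep after slice $t$ therefore leaves exactly
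\[
\mathcal S=\{e:U_e\le p_{t,e}\},
\]
regardless of when the earlier sweeps took place. Given the pilot labels, this is an independent sample.

\medskip\noindent\textbf{Step 3 (the two main lemmas).}
Call slice $t$ \emph{balanced} if $|F_{t,u}(\zeta_t)-1|\le10\gamma$ for all $u$. Let $\widetilde M_t=\sum_{e\in\mathcal S}\tilde w_eb_eb_e^\T$, with the ground items included.

\begin{lemma}\label{lem:error}
Fix pilot labels for which slice $t$ is balanced. W.h.p.\ all $\tilde w_e$ are positive and
\[
\pm(\widetilde M_t-M_t)\preceq\eps'M_t,\qquad \eps'=\big(1+O(\sqrt\gamma\log^{3/4}n)\big)/\sqrt k .
\]
\end{lemma}

\begin{lemma}\label{lem:space}
W.h.p.\ the following hold for every $t$. Slice $t$ is balanced, $\sum_ep_{t,e}\le(2+O(\gamma))kn$, and lines 6--8 of Algorithm~\ref{alg:slice} use $n\gamma^{-O(1)}$ time and space.
\end{lemma}

\noindent\textbf{Step 4 (proof of Theorem~\ref{thm:main}).}
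By a union bound, both lemmas hold at all slices. Consider a query after $i$ edges, and let $t$ be the last slice. Separate the ground items by writing $M_t=L+\omega I$ and $\widetilde M_t=\widetilde L+T$, where $T\succeq0$ is diagonal. Then $\Tr T=\mathbf 1^\T\widetilde M_t\mathbf 1\le2n\omega$, so
\[
\pm(\widetilde L-L)\preceq\eps'L+4n\omega I.
\]
The nonzero eigenvalues of $L_{\Gg_i}$ are at least $n^{-2}$. Thus $4n\omega I\preceq\eps^2L_{\Gg_i}$ on the orthogonal complement of the kernel of $L_{\Gg_i}$, while both $L$ and $\widetilde L$ vanish on that kernel. Rounding the slices costs a further $\eps^2L_{\Gg_i}$, and the buffer is exact. The relative error of the output is therefore at most
\[
\eps'+2\eps^2\le\big(1+O(\beta\log^{-1/4}n)\big)(1-\beta/10)\,\eps+2\eps^2\le(1-\beta/20)\,\eps .
\]

By Lemma~\ref{lem:space} and a Chernoff bound, w.h.p.\ every sweep leaves at most $(2+O(\gamma))kn$ items. At most $\gamma kn+2Kn$ items are added before the next one. The buffer, the current slice, the counters, the pilot sample and the structures of Proposition~\ref{prop:res} occupy $n\gamma^{-O(1)}$ words, which is at most $n/\eps$ for large $C$. Since $2k=(2+\beta/2)/\eps^2$, claims 1 and 2 follow.

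Removing low-degree vertices discards fewer than $Kn$ pairs, so each batch has at least $Kn$ pairs. Hence there are at most $1+Sm/(Kn)$ slices, and they cost $n\gamma^{-O(1)}$ operations each on average. A sweep costs $O(kn)$ operations, which is $O(1/\gamma)$ per item added. A query needs a sweep and two scans of $\mathcal S$. This proves claim 3. \qed

\section{Proof of Lemma \ref{lem:error} (bounding the error)}

Let $h_u=d_u^{-1}\sum_{e\in E_u}w_eb_{e,u}$. Let $w_{uv}$ be the total weight of the items with $N(e)=\{u,v\}$. The only facts we need about $N(e)$ and $\lambda_e$ are in the next lemma, which is proved in Section~\ref{sec:stars}.

\begin{lemma}\label{lem:stars}
After every slice $t$:
\begin{enumerate}
\item[(a)] for every item, $\ell_e=b_e-\sum_{u\in N(e)}b_e(u)h_u$ satisfies $\ell_e^\T M_t^{-1}\ell_e\le\lambda_e$;
\item[(b)] $w_{uv}\le\eta d_u$ for all $u\ne v$;
\item[(c)] $\sum_ew_e\lambda_e=O(\gamma^5n)$.
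\end{enumerate}
\end{lemma}

In this section we multiply $b_e$, $b_{e,u}$, $h_u$ and $\ell_e$ by $M_t^{-1/2}$ and keep their names. Thus $\sum_ew_eb_eb_e^\T=I$ and $|\ell_e|^2\le\lambda_e\le\gamma^4\rho_e$. In a formula about an item with ends $u,v$, we omit the terms that belong to an end that is absent or not live.

\medskip\noindent\textbf{Step 1 (decomposing the error).}
Define
\[
D_u=\sum_{e\in E_u}w_e\theta_{e,u},\quad
g_u=\frac1{D_u}\sum_{e\in E_u}w_e\theta_{e,u}b_{e,u},\quad
V_u=\sum_{e\in E_u}w_e\theta_{e,u}(b_{e,u}-g_u)(b_{e,u}-g_u)^\T .
\]
We have $\gamma d_u\le D_u\le2d_u$, and balance says $\zeta_uD_u=1+O(\gamma)$. In particular $1/3\le\zeta_ud_u\le2/\gamma$. A second moment splits into a squared mean and a variance, so
\[
\sum_{e\in E_u}w_e\theta_{e,u}b_eb_e^\T=D_ug_ug_u^\T+V_u .
\]
Summing over $u$ and using $\sum_{u\in N(e)}\theta_{e,u}\le1+2\gamma$ gives
\begin{equation}\label{eq:pyth}
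\sum_u\big(D_ug_ug_u^\T+V_u\big)\preceq(1+2\gamma)I .
\end{equation}
The same argument with all $\theta_{e,u}$ replaced by $1$ gives $\sum_ud_uh_uh_u^\T\preceq2I$.

Let $\xi_e=w_e(\mathbb 1\{U_e\le p_{t,e}\}/p_{t,e}-1)$. These variables are independent and centered, and $\xi_e=0$ when $p_{t,e}=1$. Hence
\begin{equation}\label{eq:xi}
|\xi_e|\le\frac1{k\rho_e},\qquad \E\xi_e^2\le\frac{w_e}{k\rho_e},\qquad \phi_u=\zeta_u\sum_{e\in E_u}\xi_e .
\end{equation}
Put $X_e=b_eb_e^\T-\sum_{u\in N(e)}g_ug_u^\T$ and $P_u=(D_u-1/\zeta_u)g_ug_u^\T+V_u$. Expanding \eqref{eq:output} gives
\begin{equation}\label{eq:split}
M_t^{-1/2}\widetilde M_tM_t^{-1/2}-I
=\sum_e\xi_eX_e-\sum_u\phi_uP_u-\sum_e\xi_e\Big(\sum_{u\in N(e)}\theta_{e,u}\phi_u\Big)b_eb_e^\T .
\end{equation}
We show that the first sum has norm at most about $1/\sqrt k$, and that the other two are of lower order.

\medskip\noindent\textbf{Step 2 (the two means are close).}
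Since $\sum_{e\in E_u}w_e(b_{e,u}-h_u)=0$, we have
\[
g_u-h_u=\sum_{e\in E_u}\alpha_e(b_{e,u}-h_u),\qquad \alpha_e=\frac{w_e\zeta_u}{\rho_eD_u},\qquad \sum_{e\in E_u}\alpha_e\le1 .
\]
Here $b_{e,u}-h_u=\pm\ell_e-h_v$, where $v$ is the other end. By Cauchy--Schwarz,
\[
\Big|\sum_e\pm\alpha_e\ell_e\Big|^2\le\sum_e\alpha_e\gamma^4\rho_e=\gamma^4\zeta_ud_u/D_u\le\gamma^3\zeta_u .
\]
Let $\bar\alpha_v$ be the sum of the $\alpha_e$ with $N(e)=\{u,v\}$. Lemma~\ref{lem:stars}(b) gives $\bar\alpha_v\le w_{uv}\zeta_u/(\zeta_vD_u)\le3(\eta/\gamma)\zeta_ud_v$. From $\sum_vd_vh_vh_v^\T\preceq2I$ we get
\[
\Big|\sum_v\bar\alpha_vh_v\Big|^2\le2\sum_v\bar\alpha_v^2/d_v\le6(\eta/\gamma)\zeta_u .
\]
Thus $|g_u-h_u|^2=O(\gamma^3\zeta_u)$. Naming the ends of $e$ so that $b_e=b_{e,u}$, we can write
\begin{equation}\label{eq:f}
b_e=g_u-g_v+f_e,\qquad |f_e|^2=O(\gamma^3\rho_e).
\end{equation}
By \eqref{eq:pyth}, $|g_u|^2\le2\zeta_u$. It follows that $|b_e|^2=O(\rho_e)$ and $\|X_e\|=O(\rho_e)$. Also,
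\begin{equation}\label{eq:fsum}
\sum_ew_ef_ef_e^\T\preceq3I+3\sum_ud_ug_ug_u^\T\preceq O(1/\gamma)I .
\end{equation}

\medskip\noindent\textbf{Step 3 (sharp concentration).}
The next statement combines the inequality of Bandeira, Boedihardjo and van Handel, its extension to independent sums by Brailovskaya and van Handel, and Lehner's formula.

\begin{proposition}[{\cite[Theorem 1.4 and Lemma 2.4]{BBH}, \cite{BH,Leh}}]\label{prop:free}
Let $X$ be a sum of independent, centered, real symmetric $n\times n$ matrices of norm at most $R$. Let $\sigma^2=\|\E X^2\|$, and let $\nu^2$ be the supremum of $\E(\Tr XY)^2$ over real symmetric $Y$ with $\|Y\|_F=1$. For any fixed $Z\succ0$ and $x\ge0$, with probability at least $1-2ne^{-x}$,
\[
\|X\|\le\big\|Z^{-1}+\E[XZX]\big\|+O\big(\sqrt{\nu\sigma}\log^{3/4}n+\nu\sqrt x+R^{1/3}\sigma^{2/3}x^{2/3}+Rx\big).
\]
\end{proposition}

Take $X=\sum_e\xi_eX_e$, for which $R=O(1/k)$. Let
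\[
Q=\gamma I+\sum_uD_ug_ug_u^\T,\qquad |z|_*^2=z^\T Q^{-1}z .
\]
The definition of $Q$ implies $|\sum_ua_ug_u|_*^2\le\sum_ua_u^2/D_u$ for all reals $a_u$, and $|f_e|_*^2\le|f_e|^2/\gamma$. By \eqref{eq:f}, for every vector $z$,
\[
X_ez=\sum_{u\in N(e)}g_u\,(b_{e,u}-g_u)^\T z+f_e\,b_e^\T z .
\]
Using $|a+b|_*^2\le(1+\gamma)|a|_*^2+(1+1/\gamma)|b|_*^2$ and $1/D_u=(1+O(\gamma))\zeta_u$, we obtain
\[
|X_ez|_*^2\le(1+O(\gamma))\sum_{u\in N(e)}\zeta_u\big((b_{e,u}-g_u)^\T z\big)^2+O(\gamma)\rho_e(b_e^\T z)^2 .
\]
Multiply by $w_e/\rho_e$, use $\zeta_u/\rho_e\le\theta_{e,u}$, and sum over $e$. Together with \eqref{eq:pyth}, this gives the inequality behind the constant in Theorem~\ref{thm:main}:
\begin{equation}\label{eq:lehner}
Q+\sum_e\frac{w_e}{\rho_e}X_eQ^{-1}X_e\preceq(1+O(\gamma))\sum_u\big(D_ug_ug_u^\T+V_u\big)+O(\gamma)I\preceq(1+O(\gamma))I .
\end{equation}
With $Z=\sqrt k\,Q^{-1}$, inequalities \eqref{eq:xi} and \eqref{eq:lehner} give $\|Z^{-1}+\E[XZX]\|\le(1+O(\gamma))/\sqrt k$. Since $Q\preceq2I$, they also give $\sigma^2=O(1/k)$.

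It remains to bound $\nu$. By \eqref{eq:f}, for symmetric $Y$ with $\|Y\|_F=1$,
\[
\Tr X_eY=-2g_u^\T Yg_v+2f_e^\T Yb_e-f_e^\T Yf_e .
\]
For the last two terms, \eqref{eq:f} and \eqref{eq:fsum} give
\[
\sum_e\frac{w_e}{\rho_e}\big((f_e^\T Yb_e)^2+(f_e^\T Yf_e)^2\big)\le O(\gamma^3)\sum_ew_e\big(|Yb_e|^2+|Yf_e|^2\big)=O(\gamma^2).
\]
The first term occurs only when $N(e)=\{u,v\}$. For a given pair, the sum of $w_e/\rho_e$ over these items is at most $w_{uv}/\zeta_v\le2(\eta/\gamma)D_uD_v$. Moreover $\sum_{u,v}D_uD_v(g_u^\T Yg_v)^2\le(1+2\gamma)^2$ by \eqref{eq:pyth}. Hence $\nu^2=O(\gamma^2/k)$.

Apply Proposition~\ref{prop:free} with $x=O(\log n)$. Since $k\ge\gamma^{-3}$, w.h.p.
\begin{equation}\label{eq:first}
\Big\|\sum_e\xi_eX_e\Big\|\le\big(1+O(\sqrt\gamma\log^{3/4}n)\big)/\sqrt k .
\end{equation}

\medskip\noindent\textbf{Step 4 (the linear remainder).}
For the other terms we use the matrix Bernstein inequality \cite{Tro}. In the notation of Proposition~\ref{prop:free}, it gives $\|X\|=O(\sigma\sqrt{\log n}+R\log n)$ w.h.p.

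We first show that $\|V_u\|=O(\gamma)$. Split $V_u$ according to $\theta_{e,u}=\gamma+\zeta_u/\rho_e$. The first part has norm at most $2\gamma(1+d_u|g_u|^2)$, and Step~2 gives $d_u|g_u|^2\le2d_u|h_u|^2+O(\gamma^2)=O(1)$. In the second part we substitute $b_{e,u}-g_u=\pm f_e-g_v$. Its norm is at most
\[
2\sum_{e\in E_u}\frac{w_e\zeta_u}{\rho_e}|f_e|^2+2\Big\|\sum_v\frac{w_{uv}\zeta_u}{\zeta_v}g_vg_v^\T\Big\|=O(\gamma^2)+O(\eta/\gamma),
\]
because $w_{uv}\zeta_u/\zeta_v=O(\eta/\gamma)D_v$. This proves the bound on $\|V_u\|$.

Since $|D_u-1/\zeta_u|=O(\gamma)D_u$, it follows that $\|P_u\|=O(\gamma)$ and $P_u^2\preceq O(\gamma)(D_ug_ug_u^\T+V_u)$. Now
\[
\sum_u\phi_uP_u=\sum_e\xi_e\sum_{u\in N(e)}\zeta_uP_u
\]
has independent summands of norm $O(\gamma/k)$. Its matrix variance is at most
\[
\frac2k\sum_u\Big(\sum_{e\in E_u}\frac{w_e\zeta_u^2}{\rho_e}\Big)P_u^2\preceq\frac2k\sum_u\zeta_uD_uP_u^2\preceq O(\gamma/k)I .
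\]
So the second sum in \eqref{eq:split} has norm $O(\sqrt{\gamma\log n/k})$ w.h.p.

\medskip\noindent\textbf{Step 5 (the quadratic remainder).}
Put $\mu=\sqrt{\log n/k}$. Each $\phi_u$ has summands bounded by $1/k$ and variance at most $2/k$. Thus $\max_u|\phi_u|=O(\mu)$ w.h.p., and in that case the weights $\tilde w_e$ are positive. Since $|b_e|^2=O(\rho_e)$, Bernstein's inequality also gives, for any fixed reals $a_e$,
\begin{equation}\label{eq:bern}
\Big\|\sum_ea_e\xi_eb_eb_e^\T\Big\|=O\big(\mu\max_e|a_e|\big)\quad\text{w.h.p.}
\end{equation}
As $|\xi_e|\le\xi_e+2w_e$, we get $\sum_e|\xi_e|b_eb_e^\T\preceq3I$ w.h.p.

The last sum in \eqref{eq:split} equals $\sum_{e,e'}\xi_e\xi_{e'}B_{e,e'}$, where
\[
B_{e,e'}=\Big(\sum_{u\in N(e)\cap N(e')}\theta_{e,u}\zeta_u\Big)b_eb_e^\T .
\]
We have $0\preceq B_{e,e}\preceq2\rho_eb_eb_e^\T$. By \eqref{eq:xi}, the terms with $e=e'$ have total norm at most $\frac2k\|\sum_e|\xi_e|b_eb_e^\T\|\le6/k$. For the other terms we decouple.

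\begin{proposition}[{\cite[Theorem 1]{PM}}]
There is an absolute constant $C_1$ such that, for independent variables $\xi_e$, an independent copy $\xi'$, fixed matrices $B_{e,e'}$ and $x>0$,
\[
\mathbb P\Big(\Big\|\sum_{e\ne e'}\xi_e\xi_{e'}B_{e,e'}\Big\|\ge x\Big)\le C_1\,\mathbb P\Big(C_1\Big\|\sum_{e\ne e'}\xi_e\xi'_{e'}B_{e,e'}\Big\|\ge x\Big).
\]
\end{proposition}

Restoring the terms $e=e'$ in the decoupled sum again changes it by at most $6/k$. The full decoupled sum is $\sum_ea_e\xi_eb_eb_e^\T$ with $a_e=\sum_{u\in N(e)}\theta_{e,u}\phi'_u$, where $\phi'$ is formed from $\xi'$. Condition on $\xi'$ and apply \eqref{eq:bern}. This shows that the last sum in \eqref{eq:split} has norm $O(\mu^2)$ w.h.p.

The bounds of Steps 4 and 5 are absorbed by the error term in \eqref{eq:first}. \qed

\section{Proof of Lemma \ref{lem:stars} (stability of the vertex means)}\label{sec:stars}

The difficulty is that $\lambda_e$ is fixed on arrival, while the means $h_u$ keep moving. We show that $J_u$ controls this movement and that few counters ever become large.

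We return to the original coordinates and write $|z|_s^2=z^\T M_s^{-1}z$. These norms are non-increasing in $s$. Let $h_{s,u}=M_s\chi_u/\delta_{s,u}$, the weighted mean of $b_{e,u}$ over all items at $u$ in slices $0,\dots,s$. Note that $|h_{s,u}|_s^2=1/\delta_{s,u}$.

\medskip\noindent\textbf{Step 1 (the residual on arrival).}
For an item of slice $s\ge1$ with $b_e=\chi_u-\chi_v$, let $\ell_e^0=b_e-h_{s,u}+h_{s,v}$. Expanding the square gives
\[
|\ell_e^0|_s^2=r_e-\kappa_e+\frac{2|M_s(u,v)|}{\delta_{s,u}\delta_{s,v}}\le r_e-(1-\eta)\kappa_e ,
\]
because $|M_s(u,v)|\le\eta\min\{\delta_{s,u},\delta_{s,v}\}$ by \eqref{eq:slices}. Hence
\begin{equation}\label{eq:y}
y_e\ge|\ell_e^0|_s^2+\eta\kappa_e\ge0 .
\end{equation}
For a ground item, $\ell_e^0=b_e-h_{0,u}=0$.

In particular the counters never decrease. Let $\tau_u\le t$ be the last slice after which $J_u\le\sqrt\eta$. Then $E_u$ consists of all items at $u$ in slices $0,\dots,\tau_u$, so $d_u=\delta_{\tau_u,u}$ and $h_u=h_{\tau_u,u}$. Summing the first inequality of \eqref{eq:slices} over slices $1,\dots,\tau_u$ proves (b).

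\medskip\noindent\textbf{Step 2 (movement of a mean).}
Fix $u$ and $s\ge1$. In this step, sums over $e$ run over the items of slice $s$ at $u$, and $v$ denotes the other end. We have
\[
\delta_{s-1,u}(h_{s,u}-h_{s-1,u})=\sum_ew_e(b_{e,u}-h_{s,u})=\sum_e\pm w_e\ell_e^0-\sum_ew_eh_{s,v}.
\]
The first sum on the right has squared $s$-norm at most $\Delta_{s,u}\sum_ew_e|\ell_e^0|_s^2$. The vertices $v$ are distinct and $M_s\preceq2\,\mathrm{diag}(M_s)$, so the second has squared $s$-norm at most
\[
2\sum_ew_e^2/\delta_{s,v}\le2\eta\Delta_{s,u}\sum_ew_e\kappa_e .
\]
Let $j_s=\sum_ew_ey_e$ be the increase of $J_u$ at slice $s$. By \eqref{eq:y},
\[
|h_{s,u}-h_{s-1,u}|_s^2\le\frac{4\Delta_{s,u}j_s}{\delta_{s-1,u}^2}\le8j_s\Big(\frac1{\delta_{s-1,u}}-\frac1{\delta_{s,u}}\Big).
\]
The increments $j_1,\dots,j_{\tau_u}$ sum to at most $\sqrt\eta$. The triangle inequality and Cauchy--Schwarz therefore give
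\[
|h_u-h_{s,u}|_t^2\le8\sqrt\eta/\delta_{s,u}\qquad(0\le s\le\tau_u).
\]
For an item of slice $s$, the vector $\ell_e$ is $\ell_e^0$ plus one term per end. This term is $\pm(h_{s,u}-h_u)$ if $u$ is live and $\pm h_{s,u}$ otherwise. The squared norm of a sum of three vectors is at most three times the sum of their squared norms, which proves (a).

\medskip\noindent\textbf{Step 3 (few counters become large).}
Let $\Sigma=\sum_u\log(\delta_{t,u}/\omega)=O(n\log n)$. For slice $s\ge1$,
\[
\sum_{e\text{ in slice }s}w_er_e=\Tr\big(I-M_s^{-1}M_{s-1}\big)\le\log\det M_s-\log\det M_{s-1}.
\]
Summing over $1\le s\le t$ and applying Hadamard's inequality to $M_t$ gives $\sum_ew_er_e\le\Sigma$. Over the same slices, \eqref{eq:slices} gives
\[
\sum_ew_e\kappa_e=\sum_{s,u}\frac{\Delta_{s,u}}{\delta_{s,u}}\ge\frac1{1+\eta}\sum_{s,u}\frac{\Delta_{s,u}}{\delta_{s-1,u}}\ge\frac{\Sigma}{1+\eta}.
\]
The two bounds almost cancel:
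\[
\sum_ew_ey_e\le\Big(1+\eta-\frac{1-2\eta}{1+\eta}\Big)\Sigma\le4\eta\Sigma .
\]
So $\sum_uJ_u\le8\eta\Sigma$, and at most $8\sqrt\eta\,\Sigma$ vertices have $J_u>\sqrt\eta$.

For each vertex $u$, the sum of $w_e/\delta_{s,u}$ over its items, with $s$ the slice of $e$, is at most $1+\log(\delta_{t,u}/\omega)=O(\log n)$. Summing the three parts of $\lambda_e$ gives
\[
\sum_ew_e\lambda_e=O\big(\eta\Sigma+\sqrt\eta\,n\log n+\sqrt\eta\,\Sigma\log n\big)=O(\gamma^6n\log^2n)=O(\gamma^5n).
\]
This proves (c). \qed

\section{Proof of Lemma \ref{lem:space} (space complexity)}

\noindent\textbf{Step 1 (a comparison principle).}
Let $F$ be either $F_t$ or $\widehat F_t$, and let $a\ge1$. The following hold.
\begin{enumerate}
\item[(i)] Dividing $\zeta_u$ by $a$ divides $F_u$ by at most $a^2$ and does not decrease any other $F_v$.
\item[(ii)] Changing every coordinate of $\zeta$ by a factor in $[1/a,a]$ changes $F_u$ by a factor in $[a^{-3},a^3]$.
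\item[(iii)] If $F(\zeta)\le aF(\zeta')$ coordinatewise, then $\zeta\le a\zeta'$.
\end{enumerate}
The first two follow directly from \eqref{eq:F}. For (iii), let $u$ maximize $x=\zeta_u/\zeta'_u$ and suppose $x>1$. Then $\rho_e(\zeta)\le x\rho_e(\zeta')$, so $\zeta_u/\rho_e(\zeta)\ge\zeta'_u/\rho_e(\zeta')$. Thus $F_u(\zeta)\ge xF_u(\zeta')$, which forces $x\le a$.

\medskip\noindent\textbf{Step 2 (the exact solution decreases).}
Run the descent on $F_t$, from the same starting point but with an arbitrary tolerance in place of $\gamma$. Initially $F_{t,u}\ge1$ for all $u$, and (i) preserves this. Hence the iterates stay in the box $1/(2d_u)\le\zeta_u\le1/(\gamma d_u)$, and the descent stops. As the tolerance tends to zero, compactness gives a point $\zeta_t^*$ of the box with $F_t(\zeta_t^*)=\mathbf 1$.

A new slice only adds nonnegative terms to $F$, so $F_{t+1}(\zeta^*_{t+1})=\mathbf 1\le F_{t+1}(\zeta_t^*)$. By (iii), $\zeta^*_{t+1}\le\zeta_t^*$.

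\medskip\noindent\textbf{Step 3 (the pilot sample).}
The $q_{t,e}$ are non-increasing in $t$, so $\mathcal P=\{e:U'_e\le q_{t,e}\}$ is an independent sample. Its expected size is at most $\gamma^{-5}n$, and its size is at most twice this w.h.p.

The vector $\zeta_t^*$ does not depend on the pilot labels. The sum inside $\widehat F_{t,u}(\zeta^*_t)$ has mean at most $d_u$, and its random summands are at most $\gamma^5d_u$. By Bernstein's inequality, it is within $\gamma^2d_u$ of its mean except with probability $e^{-\Omega(1/\gamma)}\le e^{-\Omega(\log^2n)}$. The same holds with the factors $\zeta_u/\rho_e$ removed. So w.h.p., for all $t$ and $u$,
\[
|\widehat F_{t,u}(\zeta_t^*)-1|\le\gamma,\qquad \sum_{e\in E_u\cap\mathcal P}w_e/q_{t,e}\le2d_u .
\]
The descent keeps $\widehat F_{t,u}\ge1$, so by the second bound it keeps $\hat\zeta_u\ge1/(3d_u)$. Each coordinate is therefore changed $O(\gamma^{-2})$ times. A change touches only the pilot items at that vertex, so the cost is $n\gamma^{-O(1)}$.

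On termination $1\le\widehat F_{t,u}(\hat\zeta)\le1+\gamma$. By (iii), $\hat\zeta$ is within a factor $1+3\gamma$ of $\zeta_t^*$. Because $\zeta_s^*$ is non-increasing, the running minimum $\zeta_t$ is also within this factor of $\zeta_t^*$. By (ii), slice $t$ is balanced.

\medskip\noindent\textbf{Step 4 (counting the items).}
An item has at most two live ends. Hence
\[
\sum_{u\in N(e)}\frac{\zeta_u^2}{\rho_e}\ge\frac{(\rho_e-\gamma^{-4}\lambda_e)^2}{2\rho_e}\ge\frac{\rho_e}2-\gamma^{-4}\lambda_e .
\]
Multiply by $w_e$ and sum. Balance and Lemma~\ref{lem:stars}(c) give
\[
\sum_ew_e\rho_e\le2\sum_uF_{t,u}(\zeta_t)+2\gamma^{-4}\sum_ew_e\lambda_e\le(2+O(\gamma))n .
\]
Since $p_{t,e}\le(1+\eps^2)kw_e\rho_e$, the lemma follows. \qed

\section{Proof of Theorem \ref{thm:bits} (number of bits)}

\noindent\textbf{Step 1 (encoding the main sample).}
Take $\beta=1/\log n$. The labels $U_e$ are only compared with short numbers, so rounding them up to short numbers changes no decision. Store each item in a list belonging to one of its ends. Its record contains the other end, two bits for $N(e)$, and the short numbers $w_e,\lambda_e,U_e$. This takes
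\[
\log_2n+O(\log(1/\eps)+\log\log n)=(1+o(1))\log_2n
\]
bits. Each list is a chain of blocks of $\lceil\log n\rceil$ records, allocated from a common pool. A sweep compacts each list in place. Pointers cost $O(1)$ bits per record, and partly filled blocks cost $O(n\log^2n)$ bits in total. The main sample thus takes $(2+o(1))n\eps^{-2}\log_2n$ bits.

\medskip\noindent\textbf{Step 2 (precision).}
The remaining $n/\eps$ words are of lower order if $O(\log n)$ bits per word suffice. Item weights are short numbers, so the degrees are stored exactly.

The algorithm of \cite{KPPS} remains valid if its sampling probabilities are rounded up to powers of two, and its weights then stay short. Both that algorithm and line~1 need only approximate resistances in a stored graph of polynomial condition number. Richardson iteration computes these to any inverse polynomial accuracy, in polynomial time, with $O(n)$ fixed-point numbers of $O(\log n)$ bits.

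Rounding $y_e$ up to a multiple of a small enough $n^{-O(1)}$ amounts to another admissible choice of $\tilde r_e$. The pilot probabilities and labels can be rounded like those of the main sample. The descent needs only to reach $\widehat F_{t,u}=1+O(\gamma)$, and the output weights need only relative accuracy $\eps^2$, so both tolerate inverse polynomial errors. If the memory budget is ever exceeded, the algorithm aborts. This proves the upper bound.

\medskip\noindent\textbf{Step 3 (a hard distribution).}
Fix an integer $r$ and put $D=\eps^{-3}$, so that $\log^3n\le D\le n^{o(1)}$. Sample each vertex pair independently with probability $D/n$, and delete one edge from every cycle of length at most $2r+1$. Call the result $\Gg$. Its balls of radius $r$ induce trees.

Before the deletions, the expected number of pairs of such cycles that share a vertex is $D^{O(r)}/n=o(1)$. By this and a Chernoff bound, with probability $1-o(1)$ all degrees of $\Gg$ are $(1+o(1))D$. Fix such an outcome. Let $\Hg$ be a $1\pm\eps$ sparsifier of it, with $h$ edges, weights $w_{uv}$ and weighted degrees $d_u$. Testing with $\chi_u$ gives $d_u=(1+o(1))D$.

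\medskip\noindent\textbf{Step 4 (every sparsifier is large).}
We adapt the argument of \cite{ST} so that constant girth suffices. Let $A_\Gg$ and $A_\Hg$ be the adjacency matrices. Let $x$ be supported on a ball of radius $r$, and obtain $x'$ by changing signs on the odd levels of the ball. This reverses the sign of both adjacency forms and preserves both degree forms. Subtracting the sparsifier inequalities for $x$ and $x'$ gives
\[
|x^\T(A_\Hg-A_\Gg)x|\le(1+o(1))\eps D|x|^2 .
\]
A tree of maximum degree $O(D)$ has adjacency norm $O(\sqrt D)=o(\eps D)$. Therefore
\begin{equation}\label{eq:ball}
x^\T A_\Hg x\le(1+o(1))\eps D|x|^2 .
\end{equation}
Taking $x=\chi_u+\chi_v$ shows that every transition probability $w_{uv}/d_u$ of the random walk on $\Hg$ is $O(\eps)$.

For a root $a$ and a vertex $v$ in its ball, let $x_a(v)$ be the square root of the probability that the walk from $a$ begins with the tree path to $v$. Set $x_a=0$ elsewhere. Then $|x_a|^2\le r+1$. If $u$ is the parent of $v$, then $w_{uv}x_a(u)x_a(v)=x_a(v)^2\sqrt{w_{uv}d_u}$. Drawing $a=W_0$ from the stationary distribution and running the walk $W_0,W_1,\dots$, we get
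\[
\E\,x_a^\T A_\Hg x_a=2\sum_{j=1}^r\E\Big[\mathbb 1\{W_0,\dots,W_j\text{ does not backtrack}\}\sqrt{w_{W_{j-1}W_j}\,d_{W_{j-1}}}\Big].
\]
Condition on the last step and reverse the walk. The indicator then equals $1$ with probability $1-O(r\eps)$. By convexity,
\[
\E\sqrt{w_{W_{j-1}W_j}}=\frac{\sum_ew_e^{3/2}}{\sum_ew_e}\ge\sqrt{\frac{\sum_ew_e}{h}}=(1+o(1))\sqrt{\frac{nD}{2h}} .
\]
Comparing with \eqref{eq:ball} gives $(r+1)\eps D\ge(1-o(1))\,2rD\sqrt{n/(2h)}$, that is,
\[
h\ge h_0:=(2-o(1))\Big(\frac r{r+1}\Big)^2\frac n{\eps^2}.
\]

\medskip\noindent\textbf{Step 5 (counting memory states).}
Suppose an algorithm uses at most $B$ bits, and present the edges of $\Gg$ in lexicographic order. By averaging, we can fix its random coins so that, with probability at least $1/2$ over $\Gg$, it outputs at least $h_0$ edges, all belonging to $\Gg$. It has at most $2^{B+1}$ possible outputs. A fixed set of at least $h_0$ pairs lies in $\Gg$ with probability at most $(D/n)^{h_0}$. Hence $2^{B+1}(D/n)^{h_0}\ge1/2$, and
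\[
B\ge h_0\log_2(n/D)-2=(1-o(1))\,h_0\log_2n .
\]
Since $r$ is arbitrary, both lower bounds follow. \qed

\end{document}
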